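# The Exact Complexity Of Parallel Backpropagation With Best-Processor Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel backpropagation (BP) can be synchronized by keeping the best of the weight vectors computed by its $k$ processors, instead of averaging them. The worst-case cost of this rule is determined for smooth convex error functions. With the best possible prescribed learning rates, the number $T$ of rounds needed for accuracy $\varepsilon$ satisfies

$$\log T\asymp k^{3/2}\log\Big(1+\frac{1}{k^{3/2}\varepsilon}\Big)$$

for every $k$ and all small $\varepsilon$. For fixed $k$ the cost is thus polynomial in $1/\varepsilon$, with a degree of exact order $k^{3/2}$. Averaging, or keeping a random processor, needs $O(\varepsilon^{-3})$ rounds regardless of $k$.

## 1 INTRODUCTION

Training on $k$ processors can be written as the problem

$$\min_{x\in\Re^n} f(x):=\frac1k\sum_{l=1}^k f^l(x),\qquad f^l(x):=\sum_{j\in J_l}f_j(x), \tag{1}$$

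where $f_j$ is the error on an example or mini-batch, and $J_l$ indexes the data of processor $l$. In the parallel BP of (Mangasarian & Solodov, 1994), each processor runs one epoch of online BP and the results are averaged. Remark 2.5 of that paper suggests, without analysis, keeping the result that does best on the training data. We measure "best" by the error $f$, rather than by the number of misclassifications, and ask: *how does the running time of this rule depend on the number of processors?*

Averaging is now well understood under the name local SGD (Khaled, Mishchenko & Richtárik, 2020; Woodworth, Patel & Srebro, 2020). The closest published treatment of selection that we know is (Teng et al., 2019), where all processors are pulled toward the best one. An $O(1/i)$ rate after $i$ steps is proved there, assuming strong convexity and unbiased estimates of the full gradient at each processor.

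Other greedy rules have been compared with their nongreedy counterparts. Greedy coordinate selection has a better guarantee than random selection under strong convexity (Nutini et al., 2015). For jointly solvable linear regression tasks, greedy ordering with repetition has error $O(i^{-1/3})$, though a single greedy pass can fail (Tsipory et al., 2025). Matching pursuit has a sharp convergence exponent of about $0.182$, against the optimal $1/2$ (Klusowski & Siegel, 2023). These exponents do not depend on the number of alternatives.

For selection in parallel BP the exponent does depend on that number, and we find its order. In each round, selection satisfies the same descent inequality as averaging. However, it can carry the weights far away along an almost level path, to a region where the gradient is tiny. Our main result gives matching upper and lower bounds on this effect. The upper bound covers full epochs with a momentum term.

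## 2 CONVERGENCE AND COMPLEXITY OF PARALLEL BP WITH SELECTION

The following notation is used.

$C,c$ : Positive absolute constants, which may change from line to line.

$\eta_i\in(0,1]$, $\alpha_i\in[0,\frac12]$ : Learning and momentum rates of round $i=0,1,\ldots$

$\mathcal P_k$ : The class of problems (1), in any dimension and with a starting point $x^0$, that satisfy two conditions.

- Each $f_j$ is convex and nonnegative, $\nabla f_j$ is $L_j$-Lipschitz, and $\sum_{j\in J_l}L_j\le1$ for each $l$.
- Some minimizer $x^*$ of $f$ satisfies $\|x^0-x^*\|\le1$ and $f^l(x^*)\le1$ for each $l$.

**Algorithm 2.1. *Parallel Online BP with Selection.*** *Obtain $x^{i+1}$ from $x^i$ in two steps.*

*(i) Local epochs. Processor $l$ lists its functions in any order as $f^l_1,\ldots,f^l_{N_l}$, sets $z^0=z^1=x^i$, and computes*

$$z^{j+1}=z^j-\eta_i\nabla f^l_j(z^j)+\alpha_i(z^j-z^{j-1}),\qquad j=1,\ldots,N_l .$$

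*Its candidate is $y_l:=z^{N_l+1}$.*

*(ii) Selection. Let $x^{i+1}$ be any candidate with the least value of $f$.*

The conditions of Mangasarian and Solodov on the rates still ensure convergence.

**Theorem 2.1.** *If $\sum\eta_i=\infty$, $\sum\eta_i^2<\infty$ and $\sum\alpha_i\eta_i<\infty$, then $f(x^i)\to f(x^*)$, uniformly over $k$ and $\mathcal P_k$. For the rates*

$$\eta_i=(i+2)^{-2/3},\qquad 0\le\alpha_i\le\eta_i/2, \tag{2}$$

*we have $f(x^i)-f(x^*)\le C/\log(i+2)$. If step (ii) is replaced by averaging, or by a uniformly random choice, the rates (2) give expected error at most $C(i+1)^{-1/3}$.*

Let $T(k,\varepsilon)$ be the least $T$ for which some prescribed sequence of rates makes every run of Algorithm 2.1 on $\mathcal P_k$ reach $f(x^i)-f(x^*)\le\varepsilon$ at some $i\le T$. The rates may depend on $k$ and $\varepsilon$. Our main result is the following.

**Theorem 2.2.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $k\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

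$$e^{c\Lambda}\le T(k,\varepsilon)\le e^{C\Lambda},\qquad \Lambda:=k^{3/2}\log\Big(1+\frac1{k^{3/2}\varepsilon}\Big). \tag{3}$$

*With the rates (2), the error is at most $\varepsilon$ for every $i\ge e^{C\Lambda}$.*

**Remark 2.1.** For $\varepsilon\le k^{-2}$, (3) says that $T=\varepsilon^{-\Theta(k^{3/2})}$. The cost of extra processors saturates at $k\asymp\varepsilon^{-2/3}$. From there on $T=e^{\Theta(1/\varepsilon)}$, so the logarithmic rate of Theorem 2.1 is sharp.

**Remark 2.2.** The exponent has two sources. A factor $k$ appears because one convex $f^l$ can deviate from linearity $k$ times as much as the average $f$. A factor $\sqrt k$ appears because $\Re^k$ contains far more than $k$ unit vectors with mutual inner products $O(1/\sqrt k)$. This lets the same processors push the weights outward many times, in nearly independent combinations.

**Remark 2.3.** The upper bound holds for any rule that keeps a candidate whose error is at most the average error of the candidates. The lower bound does not rely on tie-breaking, and uses only $O(\Lambda)$ variables.

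**Remark 2.4.** The hard problems depend on the prescribed rates and are built from smoothed maxima of affine functions. We do not know the complexity for least squares errors or for sigmoid networks.

## 3 MATHEMATICAL APPENDIX: PROOFS OF THE BOUNDS

### 3.1 Proof of Theorem 2.1

Translate so that $x^*=0$. Write $\delta(x)=f(x)-f(0)$, $\delta_i=\delta(x^i)$, $t_i=\sum_{j<i}\eta_j$ and $\kappa_i=\eta_i(\eta_i+\alpha_i)$.

**Lemma 3.1.** *In a round that starts at $x$, we have $y_l=x-\eta(\nabla f^l(x)+e_l)$ with $\|e_l\|\le C(\eta+\alpha)\sqrt{f^l(x)}$. Moreover,*

$$\frac1k\sum_l f(y_l)\le f(x)-\eta\|\nabla f(x)\|^2+C\kappa f(x), \tag{4}$$

$$\|y_l\|^2\le\|x\|^2-2\eta\big(f^l(x)-f^l(0)\big)+C\kappa(1+\|x\|^2). \tag{5}$$

*Proof.* Nonnegativity gives $\|\nabla f_j\|^2\le2L_jf_j$, so $\sum_{j\in J_l}\|\nabla f_j(x)\|\le\sqrt{2f^l(x)}$. Let $\Gamma_j$ be the sum of the norms of the first $j$ gradients used by processor $l$. The vector $x-z^{j+1}$ is a combination of these gradients with coefficients in $[\eta,\eta(1+2\alpha)]$. Hence

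$$\Gamma_j\le(1+2L_j)\Gamma_{j-1}+\|\nabla f^l_j(x)\|,$$

and $\Gamma_{N_l}\le e^2\sqrt{2f^l(x)}$. The same representation gives $\|e_l\|\le2(\eta+\alpha)\Gamma_{N_l}$.

Averaging the quadratic upper bound for $f$ over $l$ gives (4). For (5), expand the square and use convexity and $f^l(x)\le2+\|x\|^2$. ∎

By (4) and (5), $f(x^i)\le C'$ and $\|x^i\|^2\le C'(1+t_i)$, where $C'$ depends only on a bound for $\sum\kappa_i$. Enlarge $C'$ if necessary, and put $E_i=C'\sum_{j\ge i}\kappa_j$ and $D_i=\delta_i+E_i$. Then

$$D_{i+1}\le D_i-\eta_i\|\nabla f(x^i)\|^2,\qquad \delta_i\le\|x^i\|\,\|\nabla f(x^i)\|. \tag{6}$$

Fix $m<i$. If $\delta_j\le E_m$ for some $j\in[m,i]$, then $\delta_i\le2E_m$. Otherwise $D_j\le2\delta_j$ on that range, and (6) gives $1/D_{j+1}\ge1/D_j+\eta_j/(4C'(1+t_j))$. In both cases

$$\delta_i\le2E_m+4C'\Big/\log\frac{1+t_i}{1+t_m}.$$

This proves convergence. For the rates (2), take $m=\lfloor\sqrt i\rfloor$.

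Under averaging or random choice, (5) is averaged over $l$, so $\mathbb E\|x^i\|^2\le C$. Hence $(\mathbb E\delta_i)^2\le C\,\mathbb E\|\nabla f(x^i)\|^2$. The same argument gives $\mathbb E\delta_i\le2E_m+C/(t_i-t_m)$, and we take $m=\lfloor i/2\rfloor$. ∎

### 3.2 The Upper Bound of Theorem 2.2

Define a linear map $H:\Re^n\to\Re^k$ and functions $b_l$ by

$$(Hx)_l=\langle\nabla f^l(0),x\rangle,\qquad b_l(x)=f^l(x)-f^l(0)-(Hx)_l .$$

The $b_l$ are convex and nonnegative, and their average is $\delta$.

**Lemma 3.2.** *If $\|x\|,\|z\|\le\rho$ and $\delta(z)\le2\delta(x)$, then $|\langle\nabla b_l(x),z\rangle|\le3k\rho\|\nabla f(x)\|$.*

*Proof.* Put $a=\rho\|\nabla f(x)\|\ge\delta(x)$ and $B_l(z)=b_l(z)-b_l(x)-\langle\nabla b_l(x),z-x\rangle$. Then

$$\langle\nabla b_l(x),z\rangle=b_l(z)+B_l(0)-B_l(z).$$

The three quantities on the right are nonnegative, and their averages over $l$ are at most $2a$, $a$ and $3a$. Each is at most $k$ times its average. ∎

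Use the rates (2) and put $K=k^{3/2}$. If $K\varepsilon\ge1$, then $\Lambda\ge(\log2)/\varepsilon$ and Theorem 2.1 suffices. Assume $K\varepsilon<1$, and let $m=\lceil e^K+(Ck/\varepsilon)^3\rceil$ with $C$ large. Then $E_m\le\varepsilon$. Since $f^l(x^i)\le Ck$, each step from round $m$ on has length at most 1, and the errors $e^i$ of the selected processors satisfy $\sum_{i\ge m}\eta_i\|e^i\|\le1$.

Suppose that $\delta_i>\varepsilon$ for $m\le i\le T$. On this range $\delta_i\le D_i\le2\delta_i$, and Theorem 2.1 gives $D_m\le C/K$.

Put $\rho_s=32^s(1+\|x^m\|)$ and $i_0=m$. For $s\ge1$, let $i_s$ be the first index in $[m,T]$ with $\|x^{i_s}\|\ge\rho_s$. If it exists, we call $s$ a *crossing*. Set

$$z_s=x^{i_s},\qquad w_s=Hz_s/D_{i_s}.$$

Then $\|z_s\|\le2\rho_s$. Also $\|w_s\|\le Ck/\varepsilon$, because $\sum_l|(Hz)_l|\le2kf(z)$.

We count crossings by a determinant exchange, as in the construction of barycentric and volumetric spanners (Awerbuch & Kleinberg, 2008; Bhaskara, Mahabadi & Vakilian, 2023). Maintain a set $I$ of at most $2k$ earlier crossings, initially empty, and the matrix $Q=\mathrm{Id}+\sum_{q\in I}w_qw_q^\top$.

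*Case 1: $w_s^\top Q^{-1}w_s>3$.* Add $s$ to $I$, which multiplies $\det Q$ by more than 4. If now $|I|=2k+1$, some $q\in I$ has $w_q^\top Q^{-1}w_q\le\frac12$, since these numbers sum to at most $k$. Remove it. In all, $\det Q$ at least doubles. As $\det Q\le(Ck/\varepsilon)^{3k}$, this case occurs at most $Ck\log(Ck/\varepsilon)\le C\Lambda$ times.

*Case 2: $w_s^\top Q^{-1}w_s\le3$.* Put $u=Q^{-1}w_s$ and $c_q=\langle w_q,u\rangle$. Then

$$w_s=u+\sum_{q\in I}c_qw_q,\qquad \|u\|^2+\sum c_q^2\le3,\qquad \sum|c_q|\le\sqrt{6k}.$$

Write $D=D_{i_s}$, $\hat z_q=(D/D_{i_q})z_q$ and $v=z_s-\sum c_q\hat z_q$. Then $Hv=Du$, and convexity gives $\delta(\hat z_q)\le D$. Since $\|v-z_s\|\le4\rho_s/31$ and $\|z_{s-1}\|\le\rho_s/16$,

$$\langle z_s-z_{s-1},v\rangle\ge\tfrac34\rho_s^2. \tag{7}$$

Let $i_{s-1}\le i<i_s$. Then $D\le2\delta_i\le2\rho_s\|\nabla f(x^i)\|$. Apply Lemma 3.2 at $x^i$, with $\rho=2\rho_s$, to $z_s$ and to each $\hat z_q$. For every $l$,

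$$|\langle\nabla f^l(x^i),v\rangle|\le2D+6k(1+\sqrt{6k})\rho_s\|\nabla f(x^i)\|\le CK\rho_s\|\nabla f(x^i)\|.$$

The errors $e^i$ contribute at most $\|v\|\le\rho_s^2/4$ to the left side of (7). Summing over this range of $i$, we get $\sum\eta_i\|\nabla f(x^i)\|\ge c\rho_s/K$. By (6),

$$D_{i_{s-1}}-D\ge\frac D{2\rho_s}\sum\eta_i\|\nabla f(x^i)\|\ge\frac{cD}K .$$

So this case occurs at most $CK\log(D_m/\varepsilon)\le C\Lambda$ times.

There are thus at most $C\Lambda$ crossings. Since $\log m\le C\Lambda$, we have $\|x^i\|\le e^{C\Lambda}$ on $[m,T]$. Now (6) gives $t_T-t_m\le e^{C\Lambda}$, and hence $T\le e^{C\Lambda}$. Once $\delta_i\le\varepsilon$ for some $i\ge m$, all later errors are at most $D_i\le2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ at most doubles $\Lambda$. ∎

### 3.3 The Lower Bound of Theorem 2.2

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $p\ge C_0$ be prime, $k\ge C_0p^2$, and $m\ge1$ an integer. For any learning rates in $(0,1]$, there is a problem in $\mathcal P_k$ on which every run satisfies*

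$$f(x^i)-f(x^*)>p^{-3}e^{-C_0m}\qquad\text{for all } i\le2^{mp^3}.$$

This implies the lower bound. Take a prime $p$ within a factor 2 of $c\min(k^{1/2},\varepsilon^{-1/3})$, with $c$ small, and let $m=\lfloor C_0^{-1}\log(1/(p^3\varepsilon))\rfloor$. Then $mp^3\ge c\Lambda$. If no such $p\ge C_0$ exists and $\varepsilon_0$ is small, then $k$ is bounded. In that case $f^l(x)=4\varepsilon x^2$ and $x^0=1$ give $T\ge1/(16\varepsilon)\ge e^{c\Lambda}$.

*Proof of Theorem 3.1.* Each processor gets a single error function, so momentum plays no role. As in lower bounds for matching pursuit (Livshitz & Temlyakov, 2003; Klusowski & Siegel, 2023), we first prescribe a path and then check that selection follows it. The path raises variables $U_3,U_4,\ldots$ in turn to about 1. Each raise roughly doubles the distance from the minimizer, while the error typically falls by a fraction of order $p^{-3}$.

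Put $S=mp^3$ and $\sigma=p^{-3}e^{-C_1m}$, where $C_1$ is a large constant. The constants $C$ below do not depend on $C_1$ or $C_0$. We build functions $g^l$ for the rates $\sigma\eta_i$, and rescale at the end. We may assume $\eta_i=1$ for $i>2^S$.

*Time* means a sum of the rates $\sigma\eta_i$. A quantity is *negligible* if its size is at most $2^{-p^2}\sigma(pe^m)^C$. For large $C_1$ and $p$, negligible quantities are below all the tolerances used here, even when summed over all variables and all stages of the path. Congruences are modulo 5.

**Step 1. A smoothed maximum.** Let $\theta=p^{-3}$, $q_1=1$, and

$$\theta_s=\theta+(s+100)^{-2},\quad q_{s+1}=(1-\theta_s)q_s,\quad \nu_s=2^{-s}\theta_s,\quad \omega_s=\theta_sq_s/10 .$$

Then $q_{S+1}\ge e^{-2m}$, and $\theta_s\le2\theta$ for $s>p^2$. Take linear coordinates $Y$ and $U_j,Z_j$ $(1\le j\le S+1)$ on $\Re^{2S+3}$, with mutually orthogonal gradients and

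$$\|\nabla Y\|=100,\qquad\|\nabla U_j\|=\|\nabla Z_j\|=\nu_j .$$

Variables with other indices are read as zero. For $1\le s\le S$ let

$$A_s=q_s\big(3-4\nu_sY+8(U_s-1)\big).$$

When $U_s=U_{s+1}=1$, direct computation gives

$$A_{s+1}-A_s=\theta_sq_s(\beta_s2^{-s}Y-3),\qquad 2\le\beta_s\le2.05. \tag{8}$$

Following (Nesterov, 2005), put $a_0=\omega_0=0$ and define

$$M(a_1,\ldots,a_S)=\max_\lambda\sum_{s=0}^S\lambda_s\big(a_s+\omega_s(1-\lambda_s)\big),$$

where $\lambda$ ranges over probability vectors. Then $M\ge\max(0,a_1,\ldots,a_S)$. If the $a_s$ are affine in $x$, then $M(a)$ is convex and has gradient $\sum\lambda_s\nabla a_s$, with $\lambda$ the unique maximizer. This gradient has Lipschitz constant at most $\sum_{s\ge1}\|\nabla a_s\|^2/\omega_s$. The optimality conditions give

$$\lambda_s=0\quad\text{if }a_s+\omega_s<a_t-\omega_t\text{ for some }t. \tag{9}$$

**Step 2. Linear functions.** Let $\xi_j\in\{0,1\}^{p^2}$ run periodically through the indicator vectors of the graphs of the $p^4$ polynomials of degree at most 3 over $\mathbb F_p$ (Nisan & Wigderson, 1994; DeVore, 2007). Then $\|\xi_j\|^2=p$, and $\langle\xi_i,\xi_j\rangle\le3$ unless $p^4$ divides $i-j$.

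For a constant $B$ fixed in Step 3, let $v_j=B\xi_j/(\theta q_j)$ if $j>p^2$, and $v_j=0$ otherwise. Let $\mathcal H$ consist of $p^2$ *private* functions $BU_j/\theta_j$, $j\le p^2$, and $5p^2$ *shared* functions

$$h_{r,a}=\sum_{j\equiv r}(v_j-v_{j-5})_a\,U_j,\qquad r\bmod5,\quad 1\le a\le p^2 .$$

For $1\le s<S$, put $r=s+2$. If $r\le p^2$, let $G_s=U_r$. Otherwise let

$$\zeta=\frac{\theta q_r}{Bp}\Big(\xi_r+\frac9p\xi_{r-5}\Big),\quad \mu_j=\langle\zeta,v_j\rangle,\quad G_s=\sum_a\zeta_ah_{r,a}=\sum_{j\equiv r}(\mu_j-\mu_{j-5})U_j .$$

In both cases $G_s$ is a nonnegative combination of members of $\mathcal H$ that involve only indices $j\equiv r$. The coefficients sum to at most $2\theta_r/B$.

All $\mu_j$ are nonnegative. We have $q_r/q_j\le(1-\theta)^{r-j}$ for $j\le r$, and $(1-\theta)^{p^4}\le e^{-p}$. Hence

$$\max_{j<r-5}\mu_j\le\frac4p,\qquad \sum_{j<r-5}\mu_j\le\frac4{p\theta},\qquad \frac8p\le\mu_{r-5}\le\frac{12}p\ \text{ if } r-5>p^2 . \tag{10}$$

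Also $\mu_r\ge1$, and $\mu_j\le(1+9/p)(1-2\theta)^{r-j}$ for $j\ge r$. Let $c_s\ge1-12/p$ be the coefficient of $U_r$ in $G_s$. Let $V_s$ be the part of $G_s$ with indices $j<r$. It involves only the $U_j$ with $p^2<j\le s-3$.

**Step 3. The path.** Start from $Y=2$, $U_1=U_2=1$, with all other variables zero. Iterate

$$x^{i+1}=x^i+\sigma\eta_i\big(-\nabla[M(A)](x^i)+u^i\big),$$

where $u^i$ is defined below and moves only the $U_j$. *Period* $s$ consists of the iterates with $2^s\le Y<2^{s+1}$. Its *core* is the part with $Y<\frac542^s$, and the rest is its *gap*. The path ends at the first iterate of period $S$.

We show by induction along the path that, in period $s$,

$$|U_j-1|\le\frac{\theta_j}{1000}\ \ (j\le s+1),\qquad -\frac1{100}\le U_{s+2}\le1+\frac{\theta_{s+2}}{1000},\qquad \sum_{j\ge s+3}|U_j|\le\frac1{100}. \tag{11}$$

By (8), these bounds imply:

- $A_s\ge2.9q_s$, and $A_j\le-4q_j$ for $j\ge s+3$.
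- $A_{j+1}-A_j\ge9\omega_j$ for $1\le j<s$, and $A_{s+1}-A_{s+2}\ge9\omega_{s+1}$.
- $A_s-A_{s+1}\ge4\omega_s$ in the core.

So (9) shows that $\lambda$ is supported on $\{s,s+1\}$, with $\lambda_s=1$ in the core. There $Y$ grows at speed $40000\,q_s\nu_s$, so the core lasts a time $\tau_s+O(\sigma)$, where

$$\tau_s=\theta_s/(160000\,q_s\nu_s^2).$$

In particular the path has more than $2^S$ rounds.

In gaps take $u^i=0$. At the start of core $s$, with $r=s+2$, set

$$\varphi_s=\frac{1-U_r}{c_s\tau_s\nu_r^2}\le\frac{Cq_s}{\theta_s}.$$

Fix $B$ so that the coefficients of $\varphi_sG_s$ on $\mathcal H$ sum to at most $\frac12$. Assign shares of time as follows.

- The option $u=\nabla h$ gets the coefficient of $h$ in $\varphi_sG_s$.
- The option $u=-2\varphi_s\nabla V_s$ gets $\frac12$.
- The option $u=0$ gets the remainder.

In each round, choose an option of positive share that has not exceeded its share of the time elapsed in this core. The time used by each option then stays within $O(p\sigma)$ of its share, and within $O(\sigma)$ if $r\le p^2$.

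The share-weighted mean of $u$ is $\varphi_s\nabla(G_s-V_s)$. Over time $\tau_s$, this velocity leaves $U_j$ fixed for $j<r$ and raises $U_r$ linearly to 1. It moves $U_{r+5t}$, $t\ge1$, by at most $1.1\cdot1000^{-t}$.

Three effects remain to be bounded.

- Up to period $s$, the last displacements, summed over all $U_j$ with $j\ge s+2$, total at most $1.1\sum_{t\ge1}(5t+1)1000^{-t}<0.007$.
- Timing errors change only $U_r$, by $O(\sigma\theta_r)$, if $r\le p^2$. Otherwise they affect only indices $j>p^2$, where $\nu_j\le2^{-p^2}$, and are negligible.
- The term $-\nabla[M(A)]$ moves $U_j$ only in periods $j-1$ and $j$. It lowers $U_j$ by at most $2\nu_j/10^4$ per unit increase of $Y$, hence by at most $4\theta_j/10^4$ in all.

This proves (11). It also shows that $U_j$ changes negligibly from period $j+1$ on.

**Step 4. Correction terms.** Let $P_s=2\varphi_sV_s+\text{const}$ for $s<S$, and let $P_S$ be constant. Both $V_s$ and $V_{s+1}$ are constant along gap $s$. We can therefore choose the constants so that $P_1=0$ and $P_{s+1}=P_s$ along gap $s$. By induction on $s$, the function $P_s$ is negligible along the path from period $s-2$ on.

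We claim that, on the whole path and at the origin,

$$-Cp^2q_s\le P_s\le q_s. \tag{12}$$

Only the case $s<S$, $r-5>p^2$ needs proof. Summation by parts gives

$$V_s=\mu_{r-5}U_{r-5}+\sum_{j\equiv r,\ j<r-5}\mu_j(U_j-U_{j+5}).$$

By (10) and (11), the terms of the sum in which both variables have already been raised contribute at most $0.02/p$ in absolute value. The other terms contribute at most $4.4/p$. Thus $|V_s|\le17/p$, which gives the lower bound in (12).

In period $s-2$ we have $V_s\ge7/p$, and $P_s$ is negligible. At the origin and before period $s-5$ we have $V_s\le5/p$, so $P_s$ is smaller there. From period $s-5$ on, $U_{r-5}$ is the only variable of $V_s$ that changes more than negligibly. Its coefficient lies in $[0,12/p]$, and it exceeds its final value by at most $\theta/250$. So $P_s\le Cq_s/p$ up to a negligible term. This proves (12).

**Step 5. The processors.** Let $\psi(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-\frac12$ for $t\ge1$. Put $F=1+2Bmp^3e^{2m}$. Summation by parts and (11) give $|h|\le F-1$ on the path for all $h\in\mathcal H$. For $h=\sum_jh[j]U_j$, define

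$$W^h_s=\sum_{|j-s|\le1}h[j]Z_j .$$

Let $d=k-12p^2-2\ge k/2$ and $b=8(2k-d)/d\le24$. The $k$ functions $g^l$ are:

- (a) $M(A)$;
- (b) $M(A+P)$;
- (c) $\psi(F\pm h)+M(A\mp W^h)$, for each $h\in\mathcal H$ and both signs;
- (d) $d$ copies of $\frac12M\big((A_s+bq_sZ_s-2P_s/d)_s\big)$.

All are convex and nonnegative. Let $g$ be their average.

At each iterate, all these smoothed maxima have the same maximizer $\lambda$. Indeed, $Z=0$ on the path. In period $s$, the arguments with index $j\le s+2$ differ negligibly from $A_j$. Those with $j\ge s+3$ are at most $-3q_j$, by (12) and $d\ge C_0p^2/2$. So (9) excludes the same indices as in Step 3. In the gap, the two remaining arguments are shifted equally, because $P_s=P_{s+1}$.

When the gradients are summed, the terms in $h$, $W^h$ and $P$ therefore cancel. On the path,

$$\nabla g=\Big(1-\frac d{2k}\Big)\sum_j\lambda_jq_j\big(-4\nu_j\nabla Y+8(\nabla U_j+\nabla Z_j)\big). \tag{13}$$

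Each step of the path is the step of some processor. The option $u=0$ comes from (a), and $u=-2\varphi_s\nabla V_s$ from (b). The option $u=\nabla h$ comes from $\psi(F-h)+M(A+W^h)$, since $W^h_s=0$ when $h$ involves only indices $j\equiv s+2$.

We check that no candidate is better. Let $x$ be in period $s$ and let $x'$ be the next iterate. At both points $\lambda$ is supported on $\{s,s+1\}$. So $\nabla g(x')$ lies in

$$X=\operatorname{span}\{\nabla Y,\ \nabla U_s+\nabla Z_s,\ \nabla U_{s+1}+\nabla Z_{s+1}\}.$$

At $x$, each gradient of type (a), (b) or (c) equals $\sum\lambda_j\nabla A_j$ plus a vector orthogonal to $X$. For (b), this holds because $P_s$ and $P_{s+1}$ involve only the $U_j$ with $j\le s-2$. For (c), the extra coefficients of $\nabla U_j$ and $\nabla Z_j$ are opposite for $j=s,s+1$. Hence $\langle\nabla g(x'),y_l-x'\rangle=0$ for these processors.

For type (d), $y_l-x'$ is a positive multiple of $\sum\lambda_j(\nabla A_j-bq_j\nabla Z_j)$, plus a vector orthogonal to $X$. Its inner product with $\nabla g(x')$ is positive, because

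$$\langle\nabla A_j-bq_j\nabla Z_j,\ \nabla A_t+8q_t\nabla Z_t\rangle\ge q_jq_t\nu_j\nu_t(160000-8b)>0 .$$

Convexity now gives $g(y_l)\ge g(x')$ for every $l$.

At the origin, the $j$-th argument of every smoothed maximum is at most $-4q_j$, so all the maxima vanish. Each sum $\psi(F+h)+\psi(F-h)$ is also least there. Thus the origin minimizes $g$. On the path every smoothed maximum is at least $2q_S$, so $g-g(0)\ge q_S$.

**Step 6. Removing ties.** Let $l_i$ be the processor prescribed in round $i$, and let $\gamma>0$ be tiny. Give each processor $l$ of type (a), (b) or (c) a new variable $w_l$, starting at 0, and add $\psi(2-\gamma w_l)$ to $g^l$. Its step then increases $w_l$ by $\gamma\sigma\eta_i$. Let $w^i$ be the resulting values along the path, with $\gamma$ so small that $\|w^i\|\le1$. To one processor of type (d) add

$$\sum_l\psi(2+\gamma w_l)+\Phi(w),\qquad \Phi(w)=\sum_i\gamma_i\,\psi\big(w^{i+1}_{l_i}-w_{l_i}\big).$$

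Choose the finitely many $\gamma_i>0$ with $\sum\gamma_i\le\gamma$ and $\sum_{j>i}\gamma_j<\gamma_i\psi(\gamma\sigma\eta_i)$.

No processor other than $l_i$ increases $w_{l_i}$. So in round $i$ every other candidate has $\Phi\ge\gamma_i\psi(\gamma\sigma\eta_i)$, while the prescribed one has $\Phi\le\sum_{j>i}\gamma_j$. The sum of the remaining added terms is at its minimum along the path. The prescribed candidate is therefore strictly best. A minimizer of the new average is $x^*=(0,w^{\rm final})$, and the error on the path is still at least $q_S$.

**Step 7. Scaling.** The start is within an absolute constant $R$ of $x^*$, and $g^l(x^*)\le p^3e^{Cm}$.

Every $\nabla g^l$ has Lipschitz constant at most $e^{Cm}$, by the bound in Step 1. Indeed, the $A_s$, the $q_sZ_s$ and a private function contribute at most $C\sum_s4^{-s}/(\theta_sq_s)\le e^{Cm}$. The $P_s$ and a shared function contribute at most $4^{-p^2}(pe^m)^C\le e^{Cm}$.

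Put $f^l(x)=\sigma R^{-2}g^l(Rx)$, and divide the starting point by $R$. For large $C_1$ this problem lies in $\mathcal P_k$. Its run with the rates $\eta_i$ is the path divided by $R$. The error is at least $\sigma R^{-2}q_S$ for more than $2^S$ rounds, and this exceeds $p^{-3}e^{-C_0m}$ for large $C_0$. ∎
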